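# Transporting survival differences from sparse strata: matched sets of four and exact minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the modifiers of an additive survival difference are known, a trial result can be transported by reweighting over those modifiers alone. Adjustment for censoring still involves all prognostic covariates, which may divide the trial into strata too small for any nuisance function to be estimated. We ask how many patients must share a stratum for the survival difference to be recoverable, and determine this number in discrete time. If the survival curves separate at the first visit and keep separating, the answer is four at every horizon $\tau\ge3$. Five suffice whenever the difference has no zeros. If separation starts after a lag of $L$ visits, the answer is $\max(4,L+2)$. With $n$ patients and $d$ strata, we show that the local minimax mean squared error has order $\min\{1,\,1/n+d^{m-1}/n^m\}$, where $m$ is the required number. One tuning-free estimator attains all these rates, and a companion estimator gives Wald intervals. In continuous time, four patients suffice when the hazards do not meet, whereas no finite number suffices for delayed effects.

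## 1 Introduction

Trial findings are usually applied to populations that differ from the one enrolled. For an additive effect, only differences in effect modifiers need correction. Right censoring complicates this reduction, because a covariate that predicts both dropout and failure can bias the analysis without modifying the effect. Cross-classifying such covariates, for example clinic and diagnosis codes, quickly leaves only a few patients in each stratum.

Lee et al. (2022) and Cao et al. (2024) developed doubly robust methods for extending survival effects to a target population, and Liu et al. (2026) studied underrepresented groups in this setting. For uncensored outcomes, Rudolph et al. (2023) used a known subset $V$ of effect modifiers among the covariates $W$ to simplify the population weights. Martin, Díaz and Santacatterina (2026) brought that construction to survival data through the model
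$$S(t\mid A,W)=A\,f(t,V)+g(t,W).$$
Their event and censoring hazards are still fitted on all of $W$, and their guarantees require at least one of these fits to be consistent. In sparse strata neither is.

A separate literature treats stratum-specific quantities as incidental parameters (Neyman and Scott, 1948). Comparisons within pairs recover a common odds ratio (Mantel and Haenszel, 1959), hazard ratio (Holt and Prentice, 1974) or risk difference (Greenland and Robins, 1985). The closest result to ours is due to Zeng et al. (2024). For a binary outcome and $d$ strata, they show that effect homogeneity gives the minimax risk $1/n+d/n^2$, whereas consistency without it requires $d=o(n\log n)$. Their estimator also rests on pairs. These arguments do not cover a censored survival difference at time $\tau$, which depends on $2\tau$ hazards, each observed with its own unknown, stratum-specific probability.

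In this paper we ask whether knowing the effect modifiers removes the need to estimate the nuisance functions, and how large the strata must then be. We make two contributions.

First, we find the required stratum size for every effect curve that is nonzero at $\tau$. Estimating the $2\tau$ hazards directly takes $2\tau$ patients. However, the effect curve lies in the span of the two survival curves of every stratum, so it satisfies a second-order recurrence involving only four hazards. The required size is therefore governed by the intervals on which the effect vanishes, and otherwise does not grow with follow-up.

Second, we prove matching upper and lower bounds for the transported and generalized effects, for all $n$ and $d$ and without logarithmic gaps. The rate of Zeng et al. is the case $\tau=1$.

The recurrence is an instance of the classical Casorati determinant identity. Eliminating incidental parameters through moment restrictions follows the idea of functional differencing (Bonhomme, 2012). Our lower bounds combine moment matching, as in Wu and Yang (2016) and Zeng et al. (2024), with a perturbation of mixing weights of the kind used by Chamberlain (2010).

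## 2 Notation, causal assumptions and estimands

We use the data structure of Martin et al. (2026). The event time is $T\in\{1,\dots,K,\infty\}$ and the censoring time is $C\in\{0,\dots,K\}$, where $C=0$ means loss before the first visit. Treatment is $A\in\{0,1\}$, with potential event times $T_0,T_1$. The indicator $\Gamma$ equals 1 in the source population and 0 in the target. We observe $(W,\Gamma)$ for $n$ independent, identically distributed patients. For source patients we also observe $A$, $\check T=\min(T,C)$ and $\Delta=1(T\le C)$. A *stratum* is a value of $W$, and the horizon $\tau\le K$ is fixed.

The following quantities are conditional on $W$ and $\Gamma=1$, and we usually omit the argument $W$:
$$\pi_a=P(A=a),\quad S_{a,t}=P(T>t\mid A=a),\quad G_{a,t}=P(C\ge t\mid A=a).$$
Let $q_{a,t}=S_{a,t}/S_{a,t-1}$ be one minus the event hazard, and let $D_t=q_{1,t}-q_{0,t}$.

### 2.1 Transport and generalization

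**Assumption 1 (Causal identification).** $T=T_A$, $\;T_a\perp A\mid W,\Gamma=1$, $\;T_a\perp\Gamma\mid W$, and $P(\Gamma=1\mid W)>0$.

**Assumption 2 (Random censoring).** $T\perp C\mid A,W,\Gamma=1$.

**Assumption 3 (Positivity).** $\pi_aG_{a,K}S_{a,K}>0$ almost surely for $a=0,1$.

**Assumption 4 (Known effect modifiers).** For a known $V=V(W)\in\{1,\dots,J\}$,
$$S_{a,t}(W)=a f_t(V)+g_t(W),\qquad t=0,\dots,K.$$

Thus $f_0=0$ and $g_0=1$. The causal survival differences in the target and combined populations are (Martin et al., 2026, Theorem 2)
$$\lambda_T=\mathsf E[f_\tau(V)\mid\Gamma=0],\qquad \lambda_G=\mathsf E[f_\tau(V)].$$
We write $\lambda$ for either. The dependence of $g$, $G$ and $\pi$ on the stratum is otherwise unrestricted.

### 2.2 Identification from matched sets

Fix one level of $V$ and write $f=(f_1,\dots,f_K)$ for its *effect curve*.

**Definition 1 (Matched sets).** A *population* is a distribution of stratum parameters $(\pi,g,G)$ satisfying Assumptions 2–4 with a common $f$. A *$k$-set* consists of the records $(A,\check T,\Delta)$ of $k$ independent patients from one randomly drawn stratum, without its label. We say that $k$-sets *identify* $f_t$ at a population if every population with the same law of a $k$-set has the same $f_t$.

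**Definition 2 (Order of an effect curve).** Step $u\ge1$ is *active* if $(f_{u-1},f_u)\ne(0,0)$. Put
$$\ell(0,t)=t+1,\qquad \ell(u,t)=t-u+3\quad(1\le u<t).$$
The *order* of $f$ is
$$m(f)=\max_{1\le t\le\tau}m_t(f),\qquad m_t(f)=\min\{\ell(u,t):u<t,\ u=0\text{ or }u\text{ active}\}.$$

Always $\min(4,\tau+1)\le m(f)\le\tau+1$. Suppose that $\tau\ge3$, that $f_t=0$ for $t\le L$, and that $f_t\ne0$ for $L<t\le\tau$, where $0\le L<\tau$. Then $m(f)=\max(4,L+2)$.

Call $f$ *feasible* if some $g$ makes all event hazards lie in $(0,1)$. Call a population *sign-stable* if, at each active step $u<\tau$, the contrast $D_u$ is almost surely positive or almost surely negative.

**Theorem 1 (Required size of a matched set).**

(a) At a sign-stable population, $m(f)$-sets identify $f_1,\dots,f_\tau$.

(b) At every population, $\max\{m(f),5\}$-sets identify $f_1,\dots,f_\tau$.

(c) For every feasible $f$ with $f_\tau\ne0$, there is a sign-stable population with curve $f$ at which $(m(f)-1)$-sets do not identify $f_\tau$. This holds even if $\pi_1=1/2$ is known.

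(d) The number 5 in (b) cannot be replaced by 4.

By identity (1) below, the sign condition at an active step $u$ is automatic unless $f_{u-1}\neq0$ and $0<f_u/f_{u-1}\le1$. In particular, if $0<f_1<\dots<f_\tau$ and $\tau\ge3$, then four patients always suffice and three need not. Part (c) allows $K>\tau$, so follow-up beyond the horizon does not lower the requirement.

For a continuous-time counterpart, consider populations satisfying Assumptions 2–4 on $[0,\tau]$. Suppose the event hazards $h_a(s)$ and the censoring curves $G_a(s)$ are continuously differentiable, with $C^1$ norms bounded uniformly over strata.

**Theorem 2 (Continuous time).**

(a) If $h_0(s)-h_1(s)$ has the same strict sign for all times and strata, then 4-sets identify $f$ on $[0,\tau]$.

(b) For every $k$ and every $L\in(0,\tau)$, there is a population with $f=0$ on $[0,L]$ at which $k$-sets do not identify $f(\tau)$.

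Both theorems are proved in Appendix A.

## 3 Proposed Estimators

### 3.1 Unbiased estimating functions

Since $f_t=(g_{t-1}+f_{t-1})q_{1,t}-g_{t-1}q_{0,t}$, every stratum satisfies
$$B_t(f)=g_{t-1}D_t,\qquad\text{where } B_t(\phi)=\phi_t-\phi_{t-1}q_{1,t},\quad\phi_0=0. \tag{1}$$
Applying (1) at two times eliminates $g$. For $0\le u<t\le\tau$ and a candidate curve $\phi$, define
$$P_{u,t}(\phi;q)=D_uB_t(\phi)-D_tB_u(\phi)\prod_{s=u}^{t-1}q_{0,s}, \tag{2}$$
with the conventions $D_0=B_0=q_{0,0}=1$. This polynomial has three properties.

- By (1) and $g_s=g_{s-1}q_{0,s}$, it vanishes at $\phi=f$ in every stratum.
- It is affine in $\phi_1,\dots,\phi_t$, and the coefficient of $\phi_t$ is $D_u$.
- It involves $\ell(u,t)$ coordinates of $q$, each with degree at most one.

**Lemma 1 (One patient per hazard).** Let $y_{a,t}=\pi_aG_{a,t}S_{a,t-1}$. Suppose a polynomial $P(q)$ has degree at most $\kappa_{a,t}$ in each $q_{a,t}$. Then a known bounded function of $|\kappa|=\sum\kappa_{a,t}$ patients from one stratum has conditional mean $y^\kappa P(q)$, where $y^\kappa=\prod y_{a,t}^{\kappa_{a,t}}$.

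*Proof.* The indicators $Y_{a,t}=1(A=a,T\ge t,C\ge t)$ and $X_{a,t}=1(A=a,T>t,C\ge t)$ are observed. Their conditional means are $y_{a,t}$ and $y_{a,t}q_{a,t}$. Assign $\kappa_{a,t}$ patients to each coordinate $(a,t)$, using no patient twice. In each monomial, replace $q_{a,t}^j$, including $j=0$, by the product of $X_{a,t}$ over the first $j$ assigned patients and $Y_{a,t}$ over the others. Independence gives the result. ∎

Applied to (2), the lemma gives a kernel $\psi_{u,t}(\phi)$ of $\ell(u,t)$ patients. It is affine in $\phi$, has bounded coefficients, and satisfies
$$\mathsf E[\psi_{u,t}(\phi)\mid W]=\omega_{u,t}\,P_{u,t}(\phi;q), \tag{3}$$
where $\omega_{u,t}>0$ is a product of $\ell(u,t)$ at-risk probabilities. Censoring and treatment assignment affect only this weight, so the kernel has mean zero at $f$.

The central case is $u=t-1\ge1$:
$$P_{t-1,t}(\phi;q)=\det\begin{pmatrix}\phi_{t-2}&1&1\\ \phi_{t-1}&q_{0,t-1}&q_{1,t-1}\\ \phi_t&q_{0,t-1}q_{0,t}&q_{1,t-1}q_{1,t}\end{pmatrix}. \tag{4}$$
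In each arm, its kernel uses one patient at risk at $t-1$ and a second patient at risk at $t$. Give the arm category 1 if the first patient fails at $t-1$. Otherwise give it category 2 if the second patient fails at $t$, and category 3 if not.

Let $e_{ij}$ be the probability that an ordered 4-set fills these roles with control category $i$ and treated category $j$, minus the probability with $i$ and $j$ exchanged. The kernel equals $\phi_t$, $\phi_t-\phi_{t-1}$ and $\phi_{t-2}-\phi_{t-1}$ at categories $(1,2)$, $(1,3)$ and $(2,3)$, and is antisymmetric in the two categories. Hence, when the denominator is nonzero,
$$f_t=\frac{(e_{13}+e_{23})f_{t-1}-e_{23}f_{t-2}}{e_{12}+e_{13}}. \tag{5}$$
This is a Mantel–Haenszel-type recursion for the survival difference.

### 3.2 Estimation algorithm and asymptotic properties

Return to the sample of $n$ patients. Suppose each level of $V$ consists of $d$ strata, whose probabilities are arbitrary and may be zero. Carry out steps 1–3 separately at each level $v$.

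1. Let $n_w$ be the number of source patients in stratum $w$, and put $N_k=\sum_w n_w1(n_w\ge k)$.
2. For $0\le u<t\le\tau$ and $n_w\ge\ell(u,t)$, let $U_{w,u,t}(\phi)$ be the average of $\psi_{u,t}(\phi)$ over ordered tuples of distinct source patients in $w$. Let $\bar U_{u,t}$ be the average of these statistics with weights $n_w$, or zero if no stratum qualifies.
3. Let $\tilde f(v)$ be the minimizer of smallest norm of
$$\sum_{0\le u<t\le\tau}N_{\ell(u,t)}\,\bar U_{u,t}(\phi)^2,\qquad\phi\in[-1,1]^\tau.$$
4. Average $\tilde f_\tau(V_i)$ over target patients to obtain $\tilde\lambda_T$, taken as zero if there are none. Average over all patients to obtain $\tilde\lambda_G$.

Step 3 is a constrained least squares problem. No nuisance function is fitted.

Fix $\epsilon>0$. Let $\mathcal P_d$ be the laws satisfying Assumptions 1–4 and, for all $v$, $a$ and strata,
$$P(\Gamma=0)\ge\epsilon,\qquad P(\Gamma=1,V=v)\ge\epsilon,\qquad \pi_aG_{a,K}S_{a,K}\ge\epsilon.$$
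Call $u$ an *anchor* at level $v$ if $u=0$, or $D_u\ge\epsilon$ throughout that level, or $D_u\le-\epsilon$ throughout it. For $\min(4,\tau+1)\le m\le\tau+1$, let $\mathcal P_d(m)$ be the laws in $\mathcal P_d$ for which every $v$ and every $t\le\tau$ have an anchor $u<t$ with $\ell(u,t)\le m$. In particular, $\mathcal P_d(\tau+1)=\mathcal P_d$. Define
$$\rho_m=\min\Big\{1,\ \frac1n+\frac{d^{m-1}}{n^m}\Big\}.$$
Constants in $\lesssim$ and $\asymp$ may depend on $K$, $J$, $\epsilon$ and any fixed reference curves, but never on $n$ or $d$.

**Theorem 3 (Adaptive risk bound).** For every $m$ in the stated range and all $n,d\ge1$,
$$\sup_{P\in\mathcal P_d(m)}\mathsf E(\tilde\lambda-\lambda)^2\lesssim\rho_m.$$

The estimator uses neither $m$ nor the anchors.

For inference, fix a level and suppose that anchors $u(t)<t$ with $\ell(u(t),t)\le m$ are specified. For strata with $n_w\ge m$, put $\Psi_w(\phi)=n_w\big(U_{w,u(t),t}(\phi)\big)_{t\le\tau}$. Let $\hat f$ solve the triangular system $\sum_w\Psi_w(\phi)=0$. Write $\hat M$ for its coefficient matrix and $\hat b^\top$ for the last row of $\hat M^{-1}$, and set
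$$\hat\sigma^2=\sum_w\{\hat b^\top\Psi_w(\hat f)\}^2.$$

**Theorem 4 (Weak convergence).** Consider a sequence of laws in $\mathcal P_d(m)$ with these anchors and with $q_{1,\tau}\le1-\epsilon$. Condition on any sequence of designs $(W_i,\Gamma_i)_{i\le n}$ for which $\max_wn_w/N_m\to0$. Then
$$(\hat f_\tau-f_\tau)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1).$$

Estimates at different levels are independent given the design. The theorem allows $N_m/n\to0$, so the Wald interval remains valid when convergence is slower than root-$n$.

### 3.3 Minimax optimality

Fix reference curves $S^\circ_{a,t}(v)=af^\circ_t(v)+g^\circ_t(v)$ with all hazards in $(0,1)$ and $f^\circ_\tau(v)\ne0$. Suppose that the two reference hazards differ at every active step $u\le\tau$. For a given $f^\circ$, this excludes only a null set of $g^\circ$, because $D_u$ has the sign of $f_ug_{u-1}-f_{u-1}g_u$. Let $\mathcal P_d^\circ$ be the laws in $\mathcal P_d$ with $|S_{a,t}(w)-S^\circ_{a,t}(V(w))|\le\epsilon$ for all $a,t,w$. For a class $\mathcal P$, write
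$$\mathcal R(\mathcal P)=\inf_{\hat\lambda}\sup_{P\in\mathcal P}\mathsf E(\hat\lambda-\lambda)^2.$$

**Theorem 5 (Minimax rates).** For every sufficiently small $\epsilon$, the following hold for all $n,d\ge1$.

(a) $\mathcal R(\mathcal P^\circ_d)\asymp\rho_m$ with $m=\max_vm(f^\circ(v))$, and $\tilde\lambda$ attains this rate.

(b) $\mathcal R(\mathcal P_d(m))\asymp\rho_m$. In particular, $\mathcal R(\mathcal P_d)\asymp\rho_{\tau+1}$.

(c) If $\mathcal P_d$ is enlarged by imposing Assumption 4 only at $t=\tau$, the minimax risk has order $\rho_{2\tau}$.

The lower bounds hold even when $\pi_1=1/2$, the law of $(W,\Gamma)$ is known, and $\Gamma\perp W$.

In every case, root-$n$ estimation is possible exactly when $d=O(n)$. For $\tau\ge3$, the conditions for uniform consistency are as follows.

| Model | Exponent $m$ | Consistency possible if and only if |
|---|---|---|
| Near a reference curve without zeros | $4$ | $d=o(n^{4/3})$ |
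| Near a reference curve with lag $L\ge2$ and no later zeros | $L+2$ | $d=o(n^{1+1/(L+1)})$ |
| All effect curves | $\tau+1$ | $d=o(n^{1+1/\tau})$ |
| Modifiers known only at time $\tau$ | $2\tau$ | $d=o(n^{1+1/(2\tau-1)})$ |

The estimators of Martin et al. use the modifier restriction only at the horizon. The table shows that the restriction at earlier times changes the attainable rate. Their further assumption, $\Gamma\perp V\mid Z$ for a subset $Z$ of the modifiers, holds in all our lower-bound constructions and so cannot improve these rates. Proofs are in Appendix B.

## 4 Numerical Illustration

We give an exact population calculation. Let $K=\tau=3$, $\pi_1=1/2$ and $f=(0.1,0.2,0.3)$. There are two equally frequent types of strata, and dropout occurs only just after the first visit.

| Type | Control survival | Treated survival | Retention, control | Retention, treated |
|---|---|---|---|---|
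| 1 | $(0.8,0.6,0.4)$ | $(0.9,0.8,0.7)$ | $1$ | $0.2$ |
| 2 | $(0.7,0.3,0.1)$ | $(0.8,0.5,0.4)$ | $0.2$ | $1$ |

The type does not modify the effect. Nevertheless, the pooled Kaplan–Meier difference at time 3 converges to
$$0.85\cdot\frac{0.54}{0.98}-0.75\cdot\frac{0.42}{0.94}\approx0.133,$$
less than half the true value.

Up to a common factor, the two types contribute $(0,32,32)$ and $(-2,13,7)$ to $(e_{12},e_{13},e_{23})$ at $t=3$. The kernels $\psi_{0,1}$ and $\psi_{0,2}$ give $f_1$ and $f_2$, and (5) then returns
$$f_3=\frac{(45+39)(0.2)-39(0.1)}{-2+45}=0.3.$$
The analyst does not need to know which strata belong to which type.

## 5 Discussion

Knowledge of the effect modifiers can replace estimation of the event and censoring hazards, provided enough patients share a stratum. For steadily separating curves, two patients per arm are enough at any horizon. Delayed effects are harder. While the two curves coincide, (1) says nothing about baseline survival, and each further visit in the lag costs one more patient.

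The results have limitations. The numbers of visits and modifier levels are fixed, and our constants may grow quickly with $K$. The estimator is optimal in rate, but we make no claim about its constant. The local theorem excludes reference curves with $f^\circ_\tau=0$ or with equal hazards at an active step, although Theorems 1(b) and 3 still apply there. Finally, the kernels rely on Assumption 4 at earlier times and can be biased if it fails there. Optimal weighting of the kernels and estimation rates in continuous time remain open.

## Appendix A: Identification (Section 2)

The negative results use Lemmas 2 and 3, which are stated and proved in Appendix C.

### A.1 Proof of Theorem 1

**Part (a).** For each $t\le\tau$, choose $u$ attaining $m_t(f)$. The affine function $\phi\mapsto\mathsf E\psi_{u,t}(\phi)$ is determined by the law of an $m(f)$-set. By (3), it vanishes at the effect curve of every population with that law. It involves only $\phi_1,\dots,\phi_t$, and the coefficient of $\phi_t$ is $\mathsf E[\omega_{u,t}D_u]\ne0$. The resulting triangular system has a unique solution.

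**Part (b).** Take two populations with the same law of a $\max\{m(f),5\}$-set, the first having curve $f$. Suppose inductively that their curves agree through time $t-1$.

First let $f_{t-1}=0$, and choose $u$ attaining $m_t(f)$. If $u\ge1$, it is the last active step before $t$, so $f_u=0$ and $f_{u-1}\ne0$. Then $D_u=-f_{u-1}q_{1,u}/g_{u-1}$ has a constant strict sign. In this case, and also if $u=0$, the argument of (a) identifies $f_t$.

Now let $f_{t-1}\ne0$. For $s<t$, Lemma 1 shows that
$$\mathsf E[y_{1,s}^2B_s(f)^2]=\mathsf E[y_{1,s}^2g_{s-1}^2D_s^2]$$
has the same value in both populations. Hence $D_s=0$ almost surely in both or in neither. This cannot hold for every $s<t$, since $f_{t-1}\ne0$. Let $u<t$ be the last step at which it fails.

For $u<s<t$, identity (1) gives $f_s=f_{s-1}q_{0,s}$. Therefore $f_u\ne0$ and
$$\prod_{u<s<t}q_{0,s}=f_{t-1}/f_u$$
almost surely in both populations. Substituting this in (2) and multiplying by $B_u(f)$ shows that
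$$B_u(f)\Big\{D_u(\phi_t-f_{t-1}q_{1,t})-\frac{f_{t-1}}{f_u}D_tB_u(f)q_{0,u}\Big\}$$
vanishes in each population when $\phi_t$ is that population's effect at $t$. This polynomial has degree at most two in $q_{1,u}$ and at most one in each of $q_{0,u},q_{0,t},q_{1,t}$. Lemma 1 turns it into an equation determined by 5-sets. The coefficient of $\phi_t$ is $\mathsf E[y^\kappa g_{u-1}D_u^2]>0$, so the two curves agree at $t$.

**Part (c).** Choose $g^\circ$ with all hazards in $(0,1)$ and $D_u\ne0$ at every active step. Let $\Theta$ be an open neighbourhood of $g^\circ$ on which these properties and signs persist. By Lemma 2, Lemma 3 applies with $k=m(f)-1$ and $q(\theta,c)=q(\theta,f^c)$. For $c\ne1$ near 1, the two sides of (9) are the $k$-set laws of populations with curves $f$ and $f^c$. The first is sign-stable, and $f^c_\tau=cf_\tau\ne f_\tau$.

**Part (d).** Let $K=\tau=4$ and $f=(0.1,0.1,0.05,0.05)$, and let $\Theta$ be a small neighbourhood of $g^\circ=(0.8,0.6,0.3,0.1)$. Then $m(f)=4$ and, in Lemma 2, $r=4$. On $\Theta$ we have $D_4\ne0$, while $D_3$ takes both signs. We verify condition (8) of Lemma 3 for $k=4$.

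Let $H^*=\{0,1\}\times\{3,4\}$. The construction in Lemma 2 works for every $H\ne H^*$ with $|H|\le4$. Indeed, when $\beta=4$ is rigid, a missing or rigid $\alpha$ forces $|H|\ge5$ or $H=H^*$, and Case 3 has no later steps to satisfy. It remains to treat the exponent $\kappa$ that is the indicator of $H^*$.

Write $(a,b,a',b')=(q_{0,3},q_{1,3},q_{0,4},q_{1,4})$. By (4),
$$P_{3,4}(f;q)=R_0^*+R_1^*b',\qquad R_0^*=f_4(b-a)+aa'(f_3-f_2b),\quad R_1^*=b(f_2a-f_3).$$
Let $P=R_0+R_1b'$ have degree at most one in each variable and vanish on $q(\Theta,1)$. Where $D_3\ne0$, the map $(g_2,g_3,g_4)\mapsto(a,b,a')$ has a smooth inverse by (1), so its image contains an open set. Thus $R_0R_1^*=R_1R_0^*$ as polynomials.

Neither factor of $R_1^*$ divides $a(f_3-f_2b)$, the coefficient of $a'$ in $R_0^*$. Hence $R_0^*$ and $R_1^*$ are coprime, and $P$ is a polynomial multiple of $P_{3,4}(f;\cdot)$. The multiplier is constant because $P_{3,4}(f;\cdot)$ has degree one in all four variables.

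Include types with both signs of $D_3$, and choose positive weights $p_i$ under which $y^\kappa D_3$ averages to zero. Neither $y^\kappa$ nor $D_3$ depends on $c$. At $q=q(\theta,c)$,
$$P_{3,4}(f;q)=P_{3,4}(f;q)-P_{3,4}(f^c;q)=(1-c)f_4D_3.$$
So (8) holds, and Lemma 3 shows that 4-sets do not identify $f_4$. ∎

### A.2 Proof of Theorem 2

**Part (a).** Put $y_a=\pi_aG_aS_a$, and let $z_a=y_ah_a$ be the density of observed events in arm $a$. The Wronskian of $(f,S_0,S_1)$ vanishes in every stratum. Multiplying the column of $S_a$ by $y_a^2/S_a$ turns it into
$$\big(y_a^2,\ -y_az_a,\ z_a^2-y_az_a'+y_a'z_a\big)^\top.$$
Expanding along the column of $f$ and averaging over strata gives
$$c_2f''+c_1f'+c_0f=0,\qquad c_2=\mathsf E[y_0^2y_1^2(h_0-h_1)]\ne0.$$

The law of a 4-set determines every function $\mathsf E\prod_{i=1}^4\chi_i(s_i)$ with $\chi_i\in\{y_0,y_1,z_0,z_1\}$. These functions are $C^1$ by dominated convergence. The coefficients $c_j$ are linear combinations of their values and first partial derivatives on the diagonal, so they are continuous and identified.

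Also $f(0)=0$, and $f'(0)=h_0(0)-h_1(0)$ in every stratum. Therefore
$$f'(0)=\frac{\mathsf E[z_0(0)y_1(0)-y_0(0)z_1(0)]}{\mathsf E[y_0(0)y_1(0)]}$$
is identified. Uniqueness for linear differential equations completes the proof.

**Part (b).** Apply Theorem 1(c) with $k$ visits, horizon $k$ and a curve $(0,\dots,0,f_k)$ with $f_k\neq0$, which has order $k+1$. Both resulting populations have finitely many stratum types.

Divide $[0,\tau]$ into $2k$ consecutive windows, the last being $[L,\tau]$. Label them, in order,
$$C=0,\ T=1,\ C=1,\ \dots,\ C=k-1,\ T=k.$$
Replace each discrete time by an independent draw from a fixed smooth density supported inside its window. Send $C=k$ and $T=\infty$ beyond $\tau$.

The new effect curve is $f_k$ times the distribution function of the last window, so it vanishes on $[0,L]$ and equals $f_k$ at $\tau$. The assumptions and smoothness conditions hold. In both populations the observed records arise from the discrete records by the same randomization, so their $k$-set laws remain equal. ∎

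## Appendix B: Estimator properties (Section 3)

Write $\mathcal D=(W_i,\Gamma_i)_{i\le n}$ and $\nu=n\min\{1,(n/d)^{m-1}\}$. Then $\rho_m\asymp\min(1,1/\nu)$.

### B.1 Proof of Theorem 3

**Error given the design.** Fix a level and condition on $\mathcal D$. Strata are then independent, and source patients within a stratum are independent and identically distributed.

A U-statistic of order $\ell$ on $n_w$ observations, with kernel bounded by $B$, has variance at most $\ell B^2/n_w$ (Hoeffding, 1948). Hence each coefficient of the affine function $\bar U_{u,t}$ has variance $\lesssim1/N_{\ell(u,t)}$. Put
$$\mu(\phi)=\mathsf E[\bar U(\phi)\mid\mathcal D],\qquad \|z\|^2=\sum_{u<t}N_{\ell(u,t)}z_{u,t}^2,\qquad R=\sup_{\phi\in[-1,1]^\tau}\|\bar U(\phi)-\mu(\phi)\|.$$
Then $\mathsf E[R^2\mid\mathcal D]\lesssim1$. Since $\mu(f)=0$,
$$\|\mu(\tilde f)\|\le\|\bar U(\tilde f)\|+R\le\|\bar U(f)\|+R\le2R.$$

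Suppose $N_m>0$. For each $t$, take an anchor $u$ with $\ell(u,t)\le m$. Since $N_{\ell(u,t)}\ge N_m$, we have $|\mu_{u,t}(\tilde f)|\le2R/\sqrt{N_m}$. By (3), $\mu_{u,t}(\tilde f)$ is a linear combination of $\tilde f_s-f_s$, $s\le t$, with bounded coefficients. The coefficient for $s=t$ is a weighted average of $\omega_{u,t}D_u$ and has absolute value at least $\epsilon^{m+1}$. Induction on $t$ gives $|\tilde f_\tau-f_\tau|\lesssim R/\sqrt{N_m}$. The error is always at most 2, so, with $1/0=\infty$,
$$\mathsf E[(\tilde f_\tau-f_\tau)^2\mid\mathcal D]\lesssim\min(1,1/N_m). \tag{6}$$

**The number of usable patients.** We may assume $n\ge2m$, since otherwise $\rho_m\gtrsim1$. Let $p_w=P(W=w,\Gamma=1)$. Strata in this level with $p_w\ge p:=\epsilon/(2d)$ have total mass at least $\epsilon/2$. Therefore
$$\mathsf EN_m=\sum_wnp_wP\{\mathrm{Bin}(n-1,p_w)\ge m-1\}\ge\frac{n\epsilon}2P\{\mathrm{Bin}(n-1,p)\ge m-1\}.$$
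Split the $n-1$ trials into $m-1$ groups, each of size at least $n/(2m)$. Each group independently contains a success with probability $\gtrsim\min(1,n/d)$. Thus $\mathsf EN_m\gtrsim\nu$.

Deleting one patient changes $N_m$ by at most $m$, and does so only if that patient is counted in $N_m$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance by the expected sum of these squared changes, so $\operatorname{Var}N_m\le m^2\mathsf EN_m$. Chebyshev's inequality gives
$$\mathsf E\min(1,1/N_m)\le\frac2{\mathsf EN_m}+P(N_m\le\tfrac12\mathsf EN_m)\le\frac{2+4m^2}{\mathsf EN_m}.$$
With (6), this bounds the risk at each level by a constant times $\rho_m$.

Finally, $|\tilde\lambda-\lambda|$ is at most $\max_v|\tilde f_\tau(v)-f_\tau(v)|$ plus the error of the corresponding sample average of $f_\tau(V_i)$. The latter has mean square $\lesssim1/n$, because $P(\Gamma=0)\ge\epsilon$. ∎

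### B.2 Proof of Theorem 4

All statements are conditional on $\mathcal D$. Write $N=N_m$, which tends to infinity. Let $M=\mathsf E\hat M$, and let $b^\top$ be the last row of $M^{-1}$.

As in B.1, $M/N$ is triangular, with bounded entries and diagonal bounded away from zero. Both $\hat M-M$ and $\sum_w\Psi_w(f)$ are $O_P(\sqrt N)$. Hence $\hat M$ is invertible with probability tending to one, and
$$b=O(N^{-1}),\qquad\hat b-b=O_P(N^{-3/2}),\qquad\hat f-f=O_P(N^{-1/2}).$$
It follows that
$$\hat f_\tau-f_\tau=-\sum_w\zeta_w+O_P(N^{-1}),\qquad\zeta_w=b^\top\Psi_w(f).$$
The $\zeta_w$ are independent and centred. Changing one patient changes $\Psi_w(f)$ by a bounded amount. The bounded differences inequality (Boucheron et al., 2013, Theorem 6.2) therefore gives $\mathsf E\zeta_w^4\lesssim n_w^2/N^4$.

We next bound $\sigma^2=\sum_w\mathsf E\zeta_w^2$ from below. In every stratum, change $q_{1,\tau}$ to $q_{1,\tau}+\delta/S_{1,\tau-1}$. This adds $\delta$ to $f_\tau$ and leaves earlier times unchanged. The Fisher information for $\delta$ in the $N$ patients is $\lesssim N$. The estimating equations remain unbiased at the perturbed curve, so the derivative of $\mathsf E_\delta\sum_w\zeta_w$ at zero is minus the last entry of $b^\top M$, namely $-1$. The Cramér–Rao inequality gives $\sigma^2\gtrsim1/N$.

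Consequently,
$$\sigma^{-4}\sum_w\mathsf E\zeta_w^4\lesssim\max_wn_w/N\to0.$$
Lyapunov's theorem gives $\sum_w\zeta_w/\sigma\to\mathcal N(0,1)$ in distribution, and Chebyshev's inequality gives $\sum_w\zeta_w^2/\sigma^2\to1$ in probability.

The coefficients of $\Psi_w$ are $O(n_w)$, so uniformly in $w$,
$$|\hat b^\top\Psi_w(\hat f)-\zeta_w|\le n_wO_P(N^{-3/2}).$$
The sum of the squares of these errors is $o_P(1/N)$. Hence $\hat\sigma/\sigma\to1$ in probability. ∎

### B.3 Proof of Theorem 5

**Part (a).** For small $\epsilon$, every active step $u\le\tau$ of a reference curve is an anchor at its level throughout $\mathcal P_d^\circ$. Thus $\mathcal P_d^\circ\subseteq\mathcal P_d(m)$, and Theorem 3 gives the upper bound.

For the lower bound, let $W$ be uniform, let $\Gamma$ be an independent fair coin, and let $\pi_1=1/2$. Choose a level $v$ whose reference curve $f$ has order $m$. Hold the other levels at their reference curves, without censoring. Apply Lemmas 2 and 3 with $k=m-1$ and a sufficiently small neighbourhood $\Theta$ of $g^\circ(v)$.

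Define two priors by drawing the types of the $d$ strata in level $v$ independently. The first uses weights $p(c)$ and curve $f$. The second uses weights $p$ and curve $f^c$. For $c$ near 1, both are supported on $\mathcal P_d^\circ$. The estimand is constant under each, and the two values differ by $\delta=|c-1||f_\tau|/J$.

The design has the same law under both mixtures, and strata are independent given the design. By (9), a stratum with $n_w<m$ has the same law under both. For any other stratum, revealing its type can only increase the Kullback–Leibler divergence. Its contribution is therefore at most
$$\mathrm{KL}\{p,p(c)\}+n_w\max_i\mathrm{KL}(Q_{\xi_i,c},Q_{\xi_i,1})\lesssim n_w(c-1)^2.$$
Here we used that there are finitely many types and outcomes, and that their probabilities are positive and change by $O(|c-1|)$.

The total divergence is thus $\lesssim(c-1)^2\mathsf EN_m$. A union bound over the $m-1$ companions of a patient gives $\mathsf EN_m\le\nu$. Taking $(c-1)^2=\eta\min(1,1/\nu)$ with a small constant $\eta$ makes the divergence at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two-point testing bound (Tsybakov, 2009, Chapter 2) gives a risk of at least $\delta^2/16\gtrsim\rho_m$.

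**Part (b).** The upper bound is Theorem 3. For the lower bound, take reference effect curves that vanish through time $m-2$ and equal a small nonzero constant afterwards. These have order $m$. Apply (a) and the inclusion $\mathcal P_d^\circ\subseteq\mathcal P_d(m)$.

**Part (c).** For the upper bound, repeat B.1 with the single polynomial
$$\phi_\tau-\prod_{t\le\tau}q_{1,t}+\prod_{t\le\tau}q_{0,t}.$$
Its kernel uses $2\tau$ patients, and the coefficient of $\phi_\tau$ in its conditional mean is at least $\epsilon^{2\tau}$.

For the lower bound, fix a small $f_\tau\ne0$. Let $\theta$ consist of all coordinates of $q$ except $q_{1,\tau}$, and define that coordinate by requiring the survival difference at $\tau$ to be $cf_\tau$. Let $\Theta$ be a small open set on which all coordinates lie in $(0,1)$ at $c=1$.

Any set $H$ of at most $2\tau-1$ coordinates omits some $(a,t)$ with $t\le\tau$. Changing that coordinate by $O(|c-1|)$ restores the difference $f_\tau$ without altering $q$ on $H$. Hence Lemma 3 applies with $k=2\tau-1$, and the argument for (a) gives the lower bound $\rho_{2\tau}$. ∎

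## Appendix C: Additional results

Write $q_{a,t}(g,f)=(g_t+af_t)/(g_{t-1}+af_{t-1})$. The next lemma shows that fewer than $m(f)$ hazards cannot detect a rescaling of the later part of the effect curve. Its counting parallels the description of circuits in biased graphs (Zaslavsky, 1991), but the proof is direct.

**Lemma 2 (Rescaling).** Let $f_\tau\ne0$, and let $r$ be the largest $t\le\tau$ with $m_t(f)=m(f)$. Then $f_r\ne0$.

Define $f^c_t=f_t$ for $t<r$ and $f^c_t=cf_t$ for $r\le t\le K$. Suppose that $q(g,f)\in(0,1)^{2K}$ and $D_r\ne0$. Let $H$ be a set of fewer than $m(f)$ coordinates $(a,t)$. For $c$ near 1 there is a curve $g'$ such that
$$q(g',f)=q(g,f^c)\quad\text{on }H,$$
with $g'_0=1$ and $g'\to g$ as $c\to1$.

*Proof.* Suppose that $f_t=0$ for some $1\le t<\tau$. If $t$ is inactive, then $m_{t+1}=m_t+1$. If $t$ is active, then $t\ge2$ and $t-1$ is active, so $m_t\le4\le m_{t+1}$. In neither case is $t$ the largest maximizer. Hence $f_r\ne0$.

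With $q^c=q(g,f^c)$, we must solve
$$g'_t+af_t=q^c_{a,t}(g'_{t-1}+af_{t-1}),\qquad(a,t)\in H. \tag{7}$$
Call step $t$ *empty* if $H$ contains neither $(0,t)$ nor $(1,t)$. Call it *rigid* if $H$ contains both and $t$ is active. Call every other step *simple*. At an inactive step the two equations coincide. A simple step therefore imposes one equation, which can be solved forward for $g'_t$ or backward for $g'_{t-1}$.

Two partial solutions are available.

- The values $(g'_{t-1},g'_t)=(g_{t-1},g_t)$ satisfy step $t$ if $t<r$.
- The values $(g'_{t-1},g'_t)=(g_{t-1},g_t)/c$ satisfy step $t$ if $t>r$. They also satisfy step $r$ if $f_{r-1}=0$.

Let $\beta$ be the first step at or after $r$ that is not simple. If there is none, set $\beta=K+1$ and regard it as empty.

*Case 1: $\beta$ is empty.* Set $g'_t=g_t$ for $t<r$, solve forward through steps $r,\dots,\beta-1$, and set $g'_t=g_t/c$ for $t\ge\beta$.

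In the remaining cases $\beta$ is rigid. Let $\alpha$ be the last step before $r$ that is not simple. If there were no such step, then
$$|H|\ge\beta+1\ge\ell(0,r)\ge m(f).$$
If $\alpha$ were rigid, then
$$|H|\ge\beta-\alpha+3\ge\ell(\alpha,r)\ge m(f).$$
So $\alpha$ exists and is empty. Set $g'_t=g_t$ for $t<\alpha$. It suffices to define $g'_t$ for $t\ge\beta-1$ so that all steps from $\beta$ onward hold. Solving backward through the simple steps $\beta-1,\dots,\alpha+1$ then completes the curve.

*Case 2: $\beta>r$ or $f_{r-1}=0$.* Set $g'_t=g_t/c$ for $t\ge\beta-1$.

*Case 3: $\beta=r$ and $f_{r-1}\ne0$.* Step $r-1$ is active, so $m(f)\le4$. Hence $|H|\le3$, and no other step is rigid. Both equations at step $r$ are solved by
$$g'_{r-1}=\frac{f_r-f_{r-1}q^c_{1,r}}{q^c_{1,r}-q^c_{0,r}},\qquad g'_r=q^c_{0,r}g'_{r-1}.$$
Continue forward, solving each simple step and setting $g'_t=g_t$ at each empty step.

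In every case the formulas are continuous at $c=1$, where they return $g$. ∎

For the last lemma, let $\Theta$ be an open set, and let $q(\theta,c)\in(0,1)^{2K}$ be smooth near $\Theta\times\{1\}$. A *type* is a pair $\xi=(\theta,G)$ with $\theta\in\Theta$ and
$$1>G_{a,1}>\dots>G_{a,K}>1/2,\qquad a=0,1.$$
With $\pi_1=1/2$, it determines the law $Q_{\xi,c}$ of one record and the at-risk probabilities $y(\xi,c)$.

Call a set $H$ of coordinates *uninformative* if, for each $\theta\in\Theta$ and all $c$ sufficiently near 1, some $\theta'\in\Theta$ satisfies $q(\theta',1)=q(\theta,c)$ on $H$.

**Lemma 3 (Moment matching).** Fix $k$. There is a finite list of types $\xi_i=(\theta_i,G_i)$ such that it, and any finite enlargement of it, has the following property.

Let $p$ be a positive probability vector on the list. Suppose that, for all $c$ near 1,
$$\sum_ip_i\,y(\xi_i,c)^\kappa P\{q(\theta_i,c)\}=0 \tag{8}$$
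whenever $|\kappa|\le k$ and $P$ is a polynomial of degree at most $\kappa_{a,t}$ in each $q_{a,t}$ that vanishes on $q(\Theta,1)$. Then, for $c$ near 1, there are probability vectors $p(c)=p+O(|c-1|)$ with
$$\sum_ip_i(c)\,Q_{\xi_i,1}^{\otimes k}=\sum_ip_i\,Q_{\xi_i,c}^{\otimes k}. \tag{9}$$
Condition (8) holds automatically for every $\kappa$ whose support is uninformative.

*Proof.* Put $x_{a,t}=y_{a,t}q_{a,t}$ and $y_{a,K+1}=0$. The probabilities of the possible records in arm $a$ are
$$\tfrac12-y_{a,1},\qquad y_{a,t}-x_{a,t},\qquad x_{a,t}-y_{a,t+1}\qquad(1\le t\le K).$$
Let $\Phi(\xi,c)$ list all monomials of degree at most $k$ in $(x,y)$, including the constant 1. Then $Q_{\xi,c}^{\otimes k}$ is a fixed linear function of $\Phi(\xi,c)$. Let $\mathcal L$ be the span of $\Phi(\xi,1)$ over all types, and choose the $\xi_i$ so that the vectors $\Phi(\xi_i,1)$ span $\mathcal L$.

A linear functional annihilating $\mathcal L$ is a polynomial in $(x,y)$ of degree at most $k$. After substituting $x=yq$, it takes the form
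$$\sum_{|\kappa|\le k}y^\kappa P_\kappa(q),$$
where $P_\kappa$ has degree at most $\kappa_{a,t}$ in $q_{a,t}$. For fixed $\theta$, varying $G$ moves $y$ over an open subset of $\mathbb R^{2K}$ and leaves $q$ unchanged. Each $P_\kappa$ must therefore vanish on $q(\Theta,1)$.

By (8), the functional annihilates $\sum_ip_i\Phi(\xi_i,c)$. This vector thus belongs to $\mathcal L$, and so does
$$\sum_ip_i\{\Phi(\xi_i,c)-\Phi(\xi_i,1)\},$$
which is $O(|c-1|)$. Applying a fixed linear right inverse of the map $z\mapsto\sum_iz_i\Phi(\xi_i,1)$ writes this difference as $\sum_iz_i(c)\Phi(\xi_i,1)$ with $z(c)=O(|c-1|)$. The constant monomial forces $\sum_iz_i(c)=0$. Hence $p(c)=p+z(c)$ is a probability vector for $c$ near 1, and (9) follows.

Finally, if the support of $\kappa$ is uninformative, then $P\{q(\theta_i,c)\}=P\{q(\theta_i',1)\}=0$ for each $i$. There are finitely many types and supports, so one neighbourhood of $c=1$ serves for all of them. ∎
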